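# The Shannon Capacity of Gaussian Half-Duplex Relay Line Networks, and Schedules with Fewer States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezzeldin, Cardone, Fragouli and Tuninetti approximated the capacity of the single-antenna Gaussian Half-Duplex (HD) line network with $N$ relays to within $O(N)$ bits. They gave a closed form, and a schedule that attains it with $N+1$ listen/transmit states. This paper sharpens both results. The Shannon capacity, which allows data-dependent switching, is expressed exactly as an optimization of point-to-point capacities over $N+1$ scalars. It is computed to within $\varepsilon$ bits in $N\cdot\mathrm{poly}(1/\varepsilon)$ real-number operations. A new closed form has error $O(\log\ell/\ell)$ as the smallest link capacity $\ell$ grows, uniformly in $N$. The worst-case error of the earlier formula is shown to lie between 1.06 and 1.15 bits for every $N$. Finally, $\lceil N/2\rceil+1$ states always attain the earlier formula and are sometimes necessary, whereas approaching the Shannon capacity can require exponentially many.

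## I. Introduction

The line is the most basic multi-hop topology, yet Half-Duplex (HD) operation makes its capacity hard to evaluate. For $N$ relays and Gaussian links of capacities $\ell_1,\dots,\ell_{N+1}$, Ezzeldin, Cardone, Fragouli and Tuninetti [1] showed that the *approximate capacity* is $\min_i \ell_i\ell_{i+1}/(\ell_i+\ell_{i+1})$. They attained it with a *simple* schedule, meaning one with at most $N+1$ listen/transmit states. Their stated gap to the Shannon capacity is $O(N)$ bits. Two effects create a gap: a node that transmits part of the time can raise its power, and a relay can encode data in its choice of transmit slots.

This paper accounts for both effects. We characterize the Shannon capacity for all $N$ and all gains, and compute it to any fixed accuracy in time linear in $N$. We derive a closed form, a minimum over *triples* of consecutive links, whose error vanishes as the weakest link becomes strong, however long the line is. We also locate the worst-case error of the formula in [1] within 0.09 bit, and lower its $N+1$ states to the best possible general bound, $\lceil N/2\rceil+1$.

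**Related Work.** For general Gaussian HD networks, a gap of $1.96(N+2)$ bits was proved in [3], and the sufficiency of simple schedules in [4]. The journal version [2] of [1] finds the $N+1$ states in linear time. Efficient scheduling for other network classes is studied in [5], [6], [7]. All these works concern approximate capacity. Some gap independent of $N$ already follows for the line by combining the converse of [1] with single-relay results such as [8]; what we add on this point is a nearly sharp constant.

Data-dependent switching is due to Kramer [9]. Since the line is physically degraded, its capacity is known abstractly as an optimization over the joint law of all inputs [10, Ch. 18]. Lutz, Hausl and Kötter [11] treated noiseless finite-alphabet cascades. Zlatanov et al. [12] solved the case of one relay, which involves the duty-cycle-limited Gaussian channel of [13]. Our exact expression extends [12] to any $N$, and our code uses the timing idea of [9], [11], [12]. We are not aware of an earlier closed form with vanishing gap, or of a linear-time evaluation of the Shannon capacity, for general $N$. By contrast, the capacity of a general Gaussian relay network need not be computable [14].

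**Paper Organization.** Section II gives the model, and Section III states the results. Section IV constructs the code and bounds its link rates. Section V contains the algorithms and derives the closed form. Section VI concludes, and the appendices hold the remaining proofs.

## II. System Model

We use the line network $\mathcal L$ of [1], with source $0$, relays $1,\dots,N$ (where $N\ge1$) and destination $N+1$:
$$Y_i=(1-S_i)\,h_i\,S_{i-1}X_{i-1}+Z_i,\qquad i\in[1:N+1].\tag{1}$$
Node $i$ transmits if $S_i=1$ and listens if $S_i=0$, with $S_0=1$ and $S_{N+1}=0$. The noises are independent $\mathcal{CN}(0,1)$. The gains $h_i\neq0$ are fixed and known to all nodes, and each input has average power at most 1 over the block. The Shannon capacity $C$ is the supremum of the rates achievable when each relay chooses both $S_i$ and $X_i$ from its past outputs.

Logarithms are to base 2. We write
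$$g_i=|h_i|^2,\qquad \ell_i=\log(1+g_i),\qquad g=\min_i g_i,\qquad \ell=\min_i\ell_i.$$
Binary entropy is $H_b$, differential entropy is $\mathsf h$, and $\eta(x)=-x\log x$. An *operation* is an arithmetic step, comparison, rounding, logarithm or exponential on real numbers.

A *state* is a value of $(S_1,\dots,S_N)$, and a *schedule* $\lambda$ is a distribution on states. Link $i$ is *active* when $S_{i-1}=1$ and $S_i=0$; let $x_i(\lambda)$ be the probability of this event. Consecutive links are never active together, so these probabilities form a point of
$$\mathcal X=\{\mathbf x\in\mathbb R_{\ge0}^{N+1}:\ x_i+x_{i+1}\le1,\ i\in[1:N]\}.$$
We set $x_{N+2}=0$ and $\ell_{N+2}=\infty$ throughout. For $i\in[1:N]$, define
$$c_i=\frac{\ell_i\ell_{i+1}}{\ell_i+\ell_{i+1}},\qquad \alpha_i=\frac{c_i}{\ell_i},\qquad \beta_i=\frac{c_i}{\ell_{i+1}},\qquad \gamma_i=\min\Big\{\alpha_i,\frac{c_i}{\ell_{i+2}}\Big\}.$$
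Then $\alpha_i+\beta_i=1$ and $c_i\ge\ell/2$. By [1, Sec. IV and Thm. 1], the rate of a schedule and the approximate capacity are
$$\mathsf C^\lambda_{\mathcal L}=\min_{i\in[1:N+1]} x_i(\lambda)\ell_i,\qquad \mathsf C_{\mathcal L}=\max_\lambda \mathsf C^\lambda_{\mathcal L}=\min_{i\in[1:N]}c_i.\tag{2}$$

**Definition 1.** Let $x,y\ge0$ with $x+y\le1$, and put $r=1-y$. The *link function* of link $i$ is
$$\phi_i(x,y)=r\,\sup\big\{I(U;U+Z):\ r\Pr(U\ne0)\le x,\ \ r\,\mathbb E|U|^2\le g_i\big\},\tag{3}$$
where $Z\sim\mathcal{CN}(0,1)$ is independent of $U$. It is zero if $r=0$.

This is the capacity of a link whose sender transmits for at most a fraction $x$ of the time, and whose receiver is unavailable for a known fraction $y$. On a strong link, it exceeds $x\ell_i$ by approximately
$$w(x,y)=\eta(x)+rH_b(x/r)=2\eta(x)+\eta(1-x-y)-\eta(1-y).\tag{4}$$
The term $\eta(x)$ is the power gain, and $rH_b(x/r)$ is the timing gain.

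## III. Main Results and Discussion

**Theorem 1.** *The following hold for the network (1) with any $N\ge1$.*

*1) The Shannon capacity is*
$$C=\sup_{\mathbf x\in\mathcal X}\ \min_{i\in[1:N+1]}\phi_i(x_i,x_{i+1}).\tag{5}$$
*For $0<\varepsilon\le1/4$, the value $C$ to within $\varepsilon$, and an $\varepsilon$-optimal point of (5), can be found in $N\cdot\mathrm{poly}(1/\varepsilon)$ operations. The polynomial does not depend on the gains.*

*2) If $\ell\ge4$, then, with an absolute implied constant,*
$$C=\min_{i\in[1:N]}\Big\{\frac{\ell_i\ell_{i+1}}{\ell_i+\ell_{i+1}}+\alpha_i\,\eta(\alpha_i)+\beta_i\,w(\beta_i,\gamma_i)\Big\}+O\Big(\frac{\log\ell}{\ell}\Big).\tag{6}$$
*Moreover, for each $k\ge1$, an explicit recursion with $O(kN)$ operations gives $C$, and a near-optimal point of (5), with error $O((\log\ell/\ell)^k)$. Here the constant depends only on $k$.*

*3) For all gains, $\mathsf C_{\mathcal L}\le C\le\mathsf C_{\mathcal L}+1.15$. For no $N$ can 1.15 be replaced by 1.06.*

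**Converse.** Let $R$ be smaller than the rate of a reliable sequence of codes. Take a long enough code, and look at its inputs and outputs in a uniformly random slot $Q$. With $V_j=(S_j,X_j)$, the cut-set bound [9], [10, Ch. 18] gives
$$R\le I(V_{[0:i-1]};Y_{[i:N+1]}\mid V_{[i:N]},Q)$$
for every $i\in[1:N+1]$. The outputs after $Y_i$ depend only on $V_{[i:N]}$ and independent noise. Hence
$$R\le \mathsf h(Y_i\mid S_i,\dots,S_{N+1},Q)-\mathsf h(Z).\tag{7}$$

Put $x_i=\Pr(S_{i-1}=1,S_i=0)$ and $r_i=\Pr(S_i=0)$. Then $x_i\le r_i\le1-x_{i+1}$, so $\mathbf x\in\mathcal X$. Given $S_i=1$, the output $Y_i$ is noise. Given $S_i=0$, it has the form $U+Z$ with $r_i\Pr(U\neq0)\le x_i$ and $r_i\mathbb E|U|^2\le g_i$. Keeping only $S_i$ in the conditioning of (7), we obtain
$$R\le\phi_i(x_i,1-r_i)\le\phi_i(x_i,x_{i+1}),$$
where the last step is the monotonicity in Lemma 4(a) below. This proves the upper bound in (5).

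**Remark 1. Does the approximate capacity need $N+1$ states?** About half as many suffice, and any fixed fraction below one needs only a bounded number. The proof is in Appendix D.

**Theorem 2.** *Let $m=\lceil N/2\rceil$.*

*1) Every line network has a schedule with at most $m+1$ states and $\mathsf C^\lambda_{\mathcal L}=\mathsf C_{\mathcal L}$. Its switching times can be found in $O(N)$ operations. For every $N$, some network needs $m+1$ states.*

*2) For $K\ge2$, every line network has a schedule with at most $K$ states and $\mathsf C^\lambda_{\mathcal L}\ge(1-1/K)\mathsf C_{\mathcal L}$. For every $N$, there is a network in which no schedule with at most $K$ states exceeds $(1+1/m)(1-1/K)\mathsf C_{\mathcal L}$.*

**Remark 2. Do simple schedules suffice for the Shannon capacity?** They do not, even when the order of the states depends on the data. The proof is in Appendix E.

**Theorem 3.** *1) In every line network, the supremum of the rates of codes whose state sequence is fixed in advance is strictly below $C$.*

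*2) For every $N$ and $\delta>0$, there is a line network in which codes that use at most $K$ distinct states achieve at most*
$$C-\frac12+\frac{3\log K}{2N}+\delta.$$

**Remark 3.** Formula (2) is unchanged when the order of the links is reversed, but the Shannon capacity is not. Consider the example of [1], with link capacities $(2t,2t,3t,t)$. As $t\to\infty$, (6) shows that $C-3t/4$ tends to about $0.967$. For the reversed line, the limit is about $0.510$.

## IV. Link Rates in HD Line Networks

### A. A Code that Achieves (5)

Fix $\mathbf x\in\mathcal X$ and $0<R<\min_i\phi_i(x_i,x_{i+1})$. Divide time into blocks of $n$ slots, and let $n_i=\lfloor n(1-x_{i+1})\rfloor$. By the coding theorem with input costs [10, Ch. 3], [13], link $i$ has codes of length $n_i$ with $\lceil2^{nR}\rceil$ codewords and vanishing error probability. Each codeword has at most $nx_i$ nonzero symbols and energy at most $n$.

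We send $M$ messages in $M+N$ blocks. In block $b$, node $j$ forwards message number $b-j$; numbers outside $[1:M]$ stand for a known dummy message. A relay transmits only its nonzero symbols, and listens in all other slots. The slots are assigned backwards from the destination: node $i-1$ places its codeword in the first $n_i$ slots in which node $i$ listens.

These slots exist, because node $i$ transmits at most $nx_{i+1}$ times. Node $i-1$ can locate them, because all later nodes are forwarding messages that it has already sent. Node $i$ decodes from these slots at the end of the block.

Each node acts on its own message estimates, so the power constraints always hold. Until the first decoding error, every codeword crosses an ordinary Gaussian channel. A union bound over links and blocks shows that the error probability vanishes as $n\to\infty$. Letting $M\to\infty$ achieves $R$, which completes the proof of (5).

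### B. Elementary Bounds

With $s=1-x-y$, differentiation of (4) gives
$$\frac{\partial w}{\partial x}=\log\frac{s}{ex^2},\qquad \frac{\partial w}{\partial y}=\log\frac{s}{1-y}\le0.\tag{8}$$
Therefore
$$0\le w(x,y)\le w(x,0)=\eta(x)+H_b(x)<2.\tag{9}$$
For $a,b\in[0,1]$ with $|a-b|\le1/2$, one has $|\eta(a)-\eta(b)|\le\eta(|a-b|)$ [15, proof of Thm. 17.3.3]. Consequently, if $|x-x'|,|y-y'|\le\delta\le1/(2e)$, then
$$|w(x,y)-w(x',y')|\le3\eta(\delta)+\eta(2\delta)\le5\eta(\delta).\tag{10}$$

Define
$$\psi_i(x,y)=x\ell_i+w(x,y),\qquad u_i(r)=r\log\Big(1+\frac{g_i}{r}\Big),\qquad \kappa(t)=H_b\Big(\frac{\ln t}{t}\Big)+\frac1t.$$
On $(0,1]$, the function $u_i$ has a positive derivative and satisfies $r\ell_i\le u_i(r)\le r\ell_i+\eta(r)$; we set $u_i(0)=0$. The function $\kappa$ decreases on $[e,\infty)$. The next lemma is proved in Appendix A.

**Lemma 4.** *The link functions have the following properties.*

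- *(a) $\phi_i$ is nondecreasing and concave in $x$, and nonincreasing in $y$.*
- *(b) $x\ell_i\le\phi_i(x,y)\le u_i(1-y)$.*
- *(c) $\phi_i(x,y)\le\max_{0\le p\le x}\psi_i(p,y)$.*
- *(d) If $g_i\ge e$, then $\phi_i(x,y)\ge\psi_i(x,y)-\kappa(g_i)$.*

This lets us compare $C$ with the elementary quantity
$$\widehat C=\max_{\mathbf x\in\mathcal X}\ \min_{i\in[1:N+1]}\psi_i(x_i,x_{i+1}).\tag{11}$$

**Lemma 5.** *We have $\mathsf C_{\mathcal L}\le C\le\widehat C\le\mathsf C_{\mathcal L}+2$. If $g\ge e$, then also $C\ge\widehat C-\kappa(g)$.*

*Proof.* The point $x_i=\mathsf C_{\mathcal L}/\ell_i$ lies in $\mathcal X$, so Lemma 4(b) gives $C\ge\mathsf C_{\mathcal L}$. For any $\mathbf x\in\mathcal X$, Lemma 4(c) and (8) give numbers $p_i\le x_i$ with
$$\phi_i(x_i,x_{i+1})\le\psi_i(p_i,x_{i+1})\le\psi_i(p_i,p_{i+1}).$$
Since $\mathbf p\in\mathcal X$, we get $C\le\widehat C$. By (9), at every point of $\mathcal X$,
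$$\alpha_i\psi_i+\beta_i\psi_{i+1}\le c_i(x_i+x_{i+1})+2\le c_i+2,$$
so $\widehat C\le\mathsf C_{\mathcal L}+2$. The last claim follows from Lemma 4(d). ∎

For example, $\widehat C$ is within 0.061 bit of $C$ when all gains are at least 30 dB, and within 0.011 bit when they are at least 40 dB, for every $N$.

## V. Computing the Capacity and the Transmit Fractions

We first treat strong links, which yields part 2 of Theorem 1. We then treat arbitrary links.

### A. An Algorithm for Networks with Strong Links

Assume $\ell\ge4$. The algorithm treats the gain $w$ of each link $j$ as a constant $v_j$, solves the resulting linear problem, and updates the constants. Let
$$F(\mathbf v)=\min_{i\in[1:N]}\{c_i+\alpha_iv_i+\beta_iv_{i+1}\}.$$
Start from $\mathbf v^{(0)}=\mathbf 0$, and repeat the following steps for $k=0,1,\dots$. Each takes $O(N)$ operations.

**Step 1.** Compute the rate $R^{(k)}=F(\mathbf v^{(k)})$.

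**Step 2.** Compute the fractions $x^{(k)}_j=(R^{(k)}-v^{(k)}_j)/\ell_j$.

**Step 3.** Update $v^{(k+1)}_j=w(x^{(k)}_j,x^{(k)}_{j+1})$.

Step 3 is well defined because $\mathbf x^{(k)}\in\mathcal X$. Indeed, $R^{(k)}\ge\ell/2\ge2>v_j^{(k)}$, and
$$c_i\big(x^{(k)}_i+x^{(k)}_{i+1}\big)=R^{(k)}-\alpha_iv^{(k)}_i-\beta_iv^{(k)}_{i+1}\le c_i.$$
The first rate $R^{(0)}$ is the formula of [1].

*Running example.* For the capacities $(2t,2t,3t,t)$ with $t$ large, we get
$$R^{(0)}=\tfrac{3t}4,\qquad \mathbf x^{(0)}=\big(\tfrac38,\tfrac38,\tfrac14,\tfrac34\big),\qquad \mathbf v^{(1)}\approx(1.137,\,1.281,\,0.5,\,1.123),$$
and then $R^{(1)}\approx3t/4+0.967$.

### B. Accuracy of the Algorithm and the Closed Form

The main step is to show that some optimizer of (11) is almost a fixed point of the algorithm. Put $\xi=e\,(\ell/2)\,2^{-\ell/2}$.

**Lemma 6.** *If $\ell\ge4$, there is $\mathbf x^*\in\mathcal X$ such that, with $v_j^*=w(x_j^*,x_{j+1}^*)$,*
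$$x_j^*=\frac{\widehat C-v_j^*}{\ell_j}\quad(j\in[1:N+1]),\qquad 0\le F(\mathbf v^*)-\widehat C\le\xi.\tag{12}$$

*Proof.* The maximizers of (11) form a compact set. Let $\mathbf x^*$ be one with the smallest coordinate sum. All its coordinates are positive, because $\psi_j(0,y)=0$. If $\psi_j>\widehat C$ at $\mathbf x^*$, we could lower $x_j^*$ slightly, and by (8) this would not lower $\psi_{j-1}$. Hence $\psi_j=\widehat C$ for every $j$, which is the first claim.

Let $s_i=1-x_i^*-x_{i+1}^*\ge0$. The first claim gives
$$c_i+\alpha_iv_i^*+\beta_iv_{i+1}^*=\widehat C+c_is_i,\qquad i\in[1:N].$$
The function $c\,2^{-c}$ decreases for $c\ge2$, and $c_i\ge\ell/2\ge2$. It therefore suffices to find $i\in[1:N]$ with $s_i\le e2^{-c_i}$.

Suppose that $s_i>e2^{-c_i}$ for all such $i$. With $c_{N+1}:=\ell_{N+1}$, the same holds for $i=N+1$, because $s_{N+1}\ge s_N$ and $c_{N+1}\ge c_N$. A small move from $\mathbf x^*$ in the direction $(1/\ell_j)_j$ then stays in $\mathcal X$. By (8), the derivative of each $\psi_j$ in this direction is
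$$1+\frac1{\ell_j}\log\frac{s_j}{e(x_j^*)^2}+\frac1{\ell_{j+1}}\log\frac{s_j}{1-x_{j+1}^*}\ \ge\ 1+\frac1{c_j}\log\frac{s_j}{e}\ >\ 0.$$
All the $\psi_j$ increase, contradicting optimality. ∎

We now prove part 2 of Theorem 1. All rates compared there lie within 2 bits of $\mathsf C_{\mathcal L}$. We may therefore assume that $\ell$ exceeds a threshold depending only on $k$. Both $\xi$ and $\kappa(g)$ are exponentially small in $\ell$.

*The recursion.* Let $d_k=\|\mathbf v^{(k)}-\mathbf v^*\|_\infty\le2$. Since $\alpha_i+\beta_i=1$, the function $F$ is 1-Lipschitz in this norm. From (12) and (10), we obtain in turn
$$|R^{(k)}-\widehat C|\le d_k+\xi,\qquad \|\mathbf x^{(k)}-\mathbf x^*\|_\infty\le\frac{2d_k+\xi}{\ell},\qquad d_{k+1}\le5\,\eta\Big(\frac{2d_k+\xi}{\ell}\Big).$$
None of these bounds involves $N$. By induction, $d_k=O((\log\ell/\ell)^k)$. Lemma 5 gives
$$|R^{(k)}-C|\le d_k+\xi+\kappa(g).$$
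Finally, Lemma 4(d) gives, for every $j$,
$$\phi_j(x_j^{(k)},x_{j+1}^{(k)})\ge R^{(k)}-v_j^{(k)}+v_j^{(k+1)}-\kappa(g)\ge R^{(k)}-d_k-d_{k+1}-\kappa(g).$$
Thus both $R^{(k)}$ and $\mathbf x^{(k)}$ have the claimed accuracy.

*The closed form.* Let $C^\star$ be the minimum in (6). Since $w(\alpha_i,\beta_i)=\eta(\alpha_i)$, its $i$-th term is
$$c_i+\alpha_iw(\alpha_i,\beta_i)+\beta_iw(\beta_i,\gamma_i).$$
This term and the $i$-th term of $F(\mathbf v^*)$ both lie in $[c_i,c_i+2]$. So both minima are attained at indices with $c_i\le\mathsf C_{\mathcal L}+2$.

Fix such an index $i$, and let $\delta=4/\ell$. By (12) and Lemma 5, each $x_j^*\ell_j$ with $j\le N+1$ is within 2 of $\mathsf C_{\mathcal L}$. Hence $|x_j^*-c_i/\ell_j|\le\delta$, and this holds trivially for $j=N+2$. In addition, $x_{i+2}^*\le1-x_{i+1}^*\le\alpha_i+\delta$. It follows that $(x_i^*,x_{i+1}^*,x_{i+2}^*)$ is within $\delta$ of $(\alpha_i,\beta_i,\gamma_i)$ in each coordinate.

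By (10), the two $i$-th terms differ by at most $5\eta(\delta)$. With (12) and Lemma 5, this gives
$$|C-C^\star|\le5\eta(4/\ell)+\xi+\kappa(g),$$
which proves (6).

**Remark 4.** The order of the error in (6) is attained. For $N=2$ and three equal links, $C^\star=(\ell+1)/2$ and $\mathbf x^{(1)}=(\frac12,\frac12,\frac12-\frac1\ell)$. Computing $R^{(2)}$ then shows that $C=C^\star+\frac{\log\ell}{2\ell}+O(1/\ell)$.

### C. Extension to Arbitrary Link Capacities

For general gains we evaluate the link functions numerically, using a lemma proved in Appendix B.

**Lemma 7.** *For $0<\varepsilon\le1/4$, a number $\tilde\phi_i(x,y)\in[\phi_i(x,y)-\varepsilon,\ \phi_i(x,y)]$ can be computed in $\mathrm{poly}(1/\varepsilon)$ operations, uniformly in $g_i$, $x$ and $y$.*

Let $\theta=\varepsilon^2/25$. Let $\mathcal G_i$ consist of the multiples $x\in[0,1]$ of $\theta/(1+\ell_i)$ that satisfy
$$\mathsf C_{\mathcal L}-3\le x\ell_i\le\mathsf C_{\mathcal L}+2.$$
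Its size is at most $1+\min\{1,5/\ell_i\}(1+\ell_i)/\theta\le1+6/\theta$.

To *test* a rate $R$, go through $i=N+1,\dots,1$. At each step choose the smallest $x_i\in\mathcal G_i$ with
$$x_i\le1-x_{i+1}\qquad\text{and}\qquad\tilde\phi_i(x_i,x_{i+1})\ge R.$$
The test fails if there is none. A successful test yields a point of $\mathcal X$ whose value in (5) is at least $R$. The test can be run along the line, with each node passing one number to its predecessor.

We claim that every $R\le C-3\varepsilon$ passes. Take $\mathbf z\in\mathcal X$ of value at least $C-\varepsilon$. By Lemma 4(a) and (b), this remains true when each $z_i$ is replaced by $\min\{z_i,C/\ell_i\}$.

Now round each $z_i$ down to a multiple of $\theta/(1+\ell_i)$. This does not hurt link $i-1$. Since $\phi_i$ is concave in $x$ and vanishes at $x=0$, a decrease by $d\le\theta/(1+\ell_i)$ costs link $i$ at most
$$\phi_i(d,y)\le\theta+2H_b(\theta)\le5\sqrt\theta=\varepsilon.$$
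Here we used Lemma 4(c) and (9). The rounded point has value at least $C-2\varepsilon$. The same two facts show that $z_i\ell_i\ge C-3$, so $z_i\in\mathcal G_i$.

If the test has chosen $x_{i+1}\le z_{i+1}$, then $z_i$ is an eligible choice by Lemma 4(a), so it chooses $x_i\le z_i$. The claim follows by induction.

Test $R=\mathsf C_{\mathcal L}+j\varepsilon$ for all integers $-3\le j\le2/\varepsilon$. The largest rate that passes lies in $[C-4\varepsilon,C]$. This takes $O(N/\varepsilon^3)$ calls to Lemma 7. Replacing $\varepsilon$ by $\varepsilon/4$ completes part 1 of Theorem 1. Part 3 is proved in Appendix C.

## VI. Conclusion

The Shannon capacity of a Gaussian HD line network is governed by the same time-sharing constraints as its approximate capacity, with each linear link rate replaced by a duty-cycle-limited capacity. This gives an algorithm linear in $N$ and, for strong links, a closed form whose error vanishes uniformly in $N$. A fixed schedule with $\lceil N/2\rceil+1$ states always comes within 1.15 bits of the capacity. On some networks, removing the remaining loss requires exponentially many states.

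## Appendix A. Proof of Lemma 4

Write $Y=U+Z$ and $J(U)=I(U;Y)$. The functional $J$ is concave in the law of $U$. All claims are immediate when $x=0$, so assume $x>0$.

(a) The claims about $x$ hold because the constraints in (3) are linear in the law of $U$. Now let $U$ be admissible for $r$, and let $r'>r$. Let $U'$ equal $U$ with probability $r/r'$ and zero otherwise. Then $U'$ is admissible for $r'$, and concavity gives $r'J(U')\ge rJ(U)$.

(b) Dropping the first constraint in (3) gives the upper bound. By (a), $\phi_i(x,y)\ge\phi_i(x,1-x)=u_i(x)\ge x\ell_i$.

(c) Let $B=\mathbf 1\{U\ne0\}$ and $p=r\Pr(B=1)\le x$. The chain rule gives
$$rJ(U)=rH_b(p/r)-rH(B\mid Y)+p\,I(U;Y\mid B=1).\tag{13}$$
Given $B=1$, the power of $U$ is at most $g_i/p$. The last term is therefore at most $u_i(p)\le p\ell_i+\eta(p)$, and $rJ(U)\le\psi_i(p,y)$.

(d) Let $U$ be $\mathcal{CN}(0,g_i/x)$ with probability $x/r$, and zero otherwise. The last term of (13) equals
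$$u_i(x)=x\ell_i+\eta(x)-x\log\frac{1+g_i}{x+g_i}\ge x\ell_i+\eta(x)-\frac1{g_i}.$$
Guess $B=1$ when $|Y|^2>\ln g_i$. Given $B=0$, the error probability is $1/g_i$. Given $B=1$, the variable $|Y|^2$ is exponential with mean at least $g_i$, so the error probability is at most $(\ln g_i)/g_i$. Since $1/g_i\le(\ln g_i)/g_i<1/2$, Fano's inequality gives $H(B\mid Y)\le H_b((\ln g_i)/g_i)$. Substituting in (13) proves (d). ∎

## Appendix B. Proof of Lemma 7

It suffices to obtain a two-sided error $O(\varepsilon)$, since we can then rescale $\varepsilon$ and shift the estimate.

Suppose $g_i\ge\varepsilon^{-2}$. By Lemma 4, $\max_{p\le x}\psi_i(p,y)$ is within $\kappa(g_i)=O(\varepsilon)$ of $\phi_i(x,y)$. By (8), the maximizer is the smaller of $x$ and the nonnegative root of $ep^2=(1+g_i)(r-p)$.

Suppose $g_i<\varepsilon^{-2}$. If $g_i\le\varepsilon$ or $x\le\varepsilon^2$, then $\phi_i=O(\varepsilon)$ by Lemma 4(b) and (c). In the remaining case, every admissible $U$ has power at most $\varepsilon^{-4}$. We reduce (3) to a finite channel in three steps.

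*Truncating the input.* Let $A=\varepsilon^{-3}$, $U'=U\,\mathbf 1\{|U|\le A\}$ and $q=\Pr(|U|>A)\le\varepsilon^2$. Conditioning on whether $|U|>A$, and using concavity, we get
$$J(U)\le H_b(q)+q\log(1+\varepsilon^{-4}/q)+J(U')\le J(U')+O(\varepsilon).$$

*Rounding the input.* Round the real and imaginary parts of $U'$ toward zero to multiples of $\varepsilon$. The result $U''$ is admissible, and lies in a fixed set of $O(\varepsilon^{-8})$ points. The difference $W=U'-U''$ satisfies $|W|^2\le2\varepsilon^2$. Split $Z$ into independent Gaussians $Z_1,Z_2$ of variances $1-\varepsilon$ and $\varepsilon$. Data processing and $\mathsf h(U''+Z_1)\le\mathsf h(U''+Z)$ give
$$J(U')\le I(U'';U''+Z_1)+I(W;W+Z_2)\le J(U'')+\log\frac{1+2\varepsilon}{1-\varepsilon}.$$

*Quantizing the output.* Tile $[-2A,2A]^2$ with $O(A^4/\varepsilon^2)$ squares of side at most $\varepsilon/A$, and take the exterior as one more cell. The information lost is $I(U'';U''+Z\mid\text{cell})$. On each square, the log-density of the output given any input varies by $O(\varepsilon)$. Its conditional law on the square therefore has relative entropy $O(\varepsilon)$ from the uniform law, and the squares contribute $O(\varepsilon)$ in total. The exterior has probability at most $e^{-A^2}$ and contributes $O(e^{-A^2}\log(1/\varepsilon))$.

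We are left with a channel that has $\mathrm{poly}(1/\varepsilon)$ inputs and outputs. Its transition probabilities are products of one-dimensional Gaussian integrals, which can be computed numerically to inverse-polynomial accuracy. We must maximize its mutual information, a concave function, under two linear constraints. Because $g_i>\varepsilon$ and $x>\varepsilon^2$, the feasible part of the probability simplex contains a ball of radius $1/\mathrm{poly}(1/\varepsilon)$. The ellipsoid method [16] solves this problem to accuracy $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ operations. ∎

## Appendix C. Proof of Part 3 of Theorem 1

We need two numerical bounds on $[0,1]$:
$$b(p):=2\eta(p)+\eta(1-p)<1.512,\qquad f(p):=\eta(1-p)+(0.48+1.52p)\,\eta(p)<1.15.\tag{14}$$
Both functions have second derivative at most $-1$. This is clear for $b$. For $f$, it follows from $\ln(1/p)\le1+1/(e^2p)$ and
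$$f''(p)\ln2=-\frac1{1-p}-\frac{0.48}{p}+1.52\Big(2\ln\frac1p-3\Big).$$
The maximum of such a function exceeds its value at any point by at most half the squared slope there. Thus (14) follows from
$$b(0.45)<1.5112,\quad|b'(0.45)|<0.002,\qquad f(0.58)<1.147,\quad|f'(0.58)|<0.02.$$

*Upper bound.* Let $R$ be the value of a point $\mathbf x$ in (5). Fix $i\in[1:N]$, and put $D=R-c_i$. By Lemma 4(c) and (9), some $p\le x_{i+1}$ satisfies $R\le p\ell_{i+1}+b(p)$. By Lemma 4(b),
$$R\le u_i(1-p)\le(1-p)\ell_i+\eta(1-p)\qquad\text{and}\qquad R\le\ell_{i+1}.$$
Subtracting $c_i=\alpha_i\ell_i=\beta_i\ell_{i+1}$ from these three bounds gives
$$D\le\eta(1-p)+(\beta_i-p)\ell_i,\qquad D\le b(p)-(\beta_i-p)\ell_{i+1},\qquad D\le\alpha_i\ell_{i+1}.\tag{15}$$

Suppose $D\ge1.15$. The first inequality forces $\beta_i>p$. The other two then give $D\le b(p)-(\beta_i-p)D/\alpha_i$, that is, $\alpha_ib(p)\ge(1-p)D$. By (14), $\alpha_i\ge0.76(1-p)$, and so $2\beta_i\le0.48+1.52p$.

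Averaging the first two inequalities of (15) with weights $\alpha_i$ and $\beta_i$ now yields
$$D\le\eta(1-p)+2\beta_i\eta(p)\le f(p)<1.15,$$
a contradiction. Hence $C\le\mathsf C_{\mathcal L}+1.15$. The bound $C\ge\mathsf C_{\mathcal L}$ is in Lemma 5.

*Sharpness.* Fix $\beta\in(0,1)$. Take $\ell_1=t/(1-\beta)$, $\ell_2=t/\beta$, and all other capacities equal to $t^2$. As $t\to\infty$, (6) gives
$$C-\mathsf C_{\mathcal L}\to\eta(1-\beta)+2\beta\eta(\beta).$$
At $\beta=0.62$, this limit exceeds $1.0606$. ∎

## Appendix D. Proof of Theorem 2

*Construction.* Let $\mathbf x\in\mathcal X$, put $x_0=0$, and represent time by $[0,1)$. Every relay is an endpoint of exactly one even link. For each even link $i$, let node $i-1$ transmit and node $i$ listen during $[0,x_i)$. At time $x_i$, each of these two nodes that is a relay switches mode.

An even link $i$ is then active for time $x_i$. An odd link $i$ is active from time $\max\{x_{i-1},x_{i+1}\}$ onward, hence for time at least $x_i$. The state changes only at the times $x_2,x_4,\dots,x_{2m}$.

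Put $z_i=\mathsf C_{\mathcal L}/\ell_i$. Taking $\mathbf x=\mathbf z$ attains $\mathsf C_{\mathcal L}$ with at most $m+1$ states, in $O(N)$ operations.

For part 2, take $x_i=\lceil(K-1)z_i\rceil/K$. Two consecutive numerators sum to an integer below $K+1$, so $\mathbf x\in\mathcal X$. All switching times are multiples of $1/K$, so at most $K$ states occur. The rate is at least $(1-1/K)\mathsf C_{\mathcal L}$.

*Worst-case networks.* Given $0<a_1<\dots<a_m<1$, set
$$\ell_{2j-1}=\frac1{1-a_j},\qquad \ell_{2j}=\frac1{a_j},\qquad j\in[1:m].$$
If $N$ is even, also set $\ell_{N+1}=\ell_{N-1}$. Then $\mathsf C_{\mathcal L}=1$.

For part 1, choose $1,a_1,\dots,a_m$ linearly independent over $\mathbb Q$. An optimal schedule has $x_{2j-1}\ge1-a_j$ and $x_{2j}\ge a_j$, and hence $x_{2j}=a_j$. Each of the $m+1$ independent numbers is thus a sum of state probabilities. This requires at least $m+1$ states.

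For part 2, choose $a_j=j/(m+1)$. A schedule of rate $R$ with at most $K$ states has a state of probability at least $1/K$. There are two cases for this state.

- Two consecutive links $i,i+1\le2m$ are both inactive in it. Since they are never active together, $R(1/\ell_i+1/\ell_{i+1})\le1-1/K$. Moreover, $1/\ell_i+1/\ell_{i+1}\ge m/(m+1)$.
- Links $1,\dots,2m$ are alternately active and inactive in it. Then link $1$ or link $2m$ is inactive, and both have capacity $(m+1)/m$.

In either case $R\le(1+1/m)(1-1/K)$. ∎

## Appendix E. Proof of Theorem 3

*Part 1.* If the states are fixed in advance, they are functions of $Q$. Then (7) bounds the rate by $\max_{\mathbf x\in\mathcal X}\min_iu_i(x_i)$. A maximizer $\mathbf x$ has $0<x_i<1$ for every $i$. We show that $\mathbf x'=(1-\delta)\mathbf x$ has a larger value in (5) for small $\delta>0$.

Let $r_i=x_i+\delta(1-x_i)$. Then $x_i'=r_i-\delta$ and $x'_{i+1}\le1-r_i$. Take $G\sim\mathcal{CN}(0,g_i/r_i)$, and let $U=G\,\mathbf 1\{|G|>\tau\}$, where $\Pr(|G|\le\tau)=\delta/r_i$. This input is admissible for $\phi_i(x_i',1-r_i)$. Since $\tau^2=O(\delta)$,
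$$\mathbb E|G|^2-\mathbb E|U|^2=\mathbb E|G-U|^2=O(\delta^2).$$
Because $G+Z$ is Gaussian,
$$\mathsf h(G+Z)-\mathsf h(U+Z)=D(P_{U+Z}\|P_{G+Z})+\frac{\mathbb E|G|^2-\mathbb E|U|^2}{1+g_i/r_i}\log e.$$
By convexity, the relative entropy is at most $\mathbb E|G-U|^2\log e$. Hence
$$\phi_i(x_i',x_{i+1}')\ge u_i(r_i)-O(\delta^2).$$
Since $u_i'(x_i)>0$, the right side exceeds $u_i(x_i)$ for every $i$ once $\delta$ is small enough.

*Part 2.* Let $\ell_i=t^2$ when $3$ divides $i$, and $\ell_i=t$ otherwise. By (6), $C=t/2+1+o(1)$ as $t\to\infty$. Fix $t$ with $C\ge t/2+1-\delta$.

Consider a code with at most $K$ states, and a relay $i\equiv1\pmod3$. Put $p=\Pr(S_i=1)$ and $H_i=H(S_i\mid S_{i+1},\dots,S_{N+1})$. Applying (7) to link $i$ gives $R\le u_i(1-p)$. Applying it to link $i+1$, and conditioning further on $S_i$ at a cost of at most $H_i$, gives $R\le H_i+u_{i+1}(p)$. Adding the two,
$$2R\le t+H_b(p)+H_i\le t+1+H_i.$$
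There are $\lceil N/3\rceil$ such relays, and by the chain rule their $H_i$ sum to at most $\log K$. One of them has $H_i\le(3\log K)/N$, so
$$R\le\frac{t+1}2+\frac{3\log K}{2N}\le C-\frac12+\frac{3\log K}{2N}+\delta.\qquad∎$$
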